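\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Independent Chip Model and Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a poker player with $u$ chips finishes outside the top $k$ with
probability $L$ under the Independent Chip Model (ICM). We prove that
$u/(L^{-1/k}-1)$ is a concave function of all the stacks. This gives an
inequality for every player in every fair bet, however many players take
part. Conversely, for $k\ge2$, every finite distribution of outcomes satisfying
the inequality strictly occurs in some tournament with real-valued stacks
and $k+1$ paid places. For nonincreasing prizes, we deduce that no fair
bet hurts a bystander whose chance of cashing is at most $1-1/e$, or at
most $3/4$ when three places are paid. Both constants are best possible.
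\end{abstract}

\section{Introduction}

A bet that is fair in tournament chips is seldom fair in prize money.
Gilbert \cite{gil} showed that, under the ICM and a mild condition on the
prizes, a fair bet between two players hurts both of them and helps every
bystander. He also showed that each conclusion can fail once three
players take part. We ask what is true of such multiway bets.

The answer is one inequality. Suppose a player misses the money with
probability $L$. A fair bet multiplies his or her stack by a random
factor $V$ and changes this probability to a random $\Lambda$. We prove that
\begin{equation}\label{universal}
E\left[\frac{V}{\log(1/\Lambda)}\right]\le\frac1{\log(1/L)},
\end{equation}
where outcomes with $V=0$ contribute nothing. Theorem~\ref{main} gives a
stronger form for each number of paid places. If the numbers of players
and paid places may vary, and stacks are real numbers, there is
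essentially no other constraint. By Theorem~\ref{converse}, any finite
distribution with $E[V]=1$ that satisfies (\ref{universal}) strictly
comes from a fair bet.

Taking $V=1$, we find how far Gilbert's theorem on bystanders extends.
Only strong favorites to cash can be hurt. The exact threshold is $1-1/e$
over all tournaments (Corollary~\ref{bystander}) and $3/4$ over those
paying three places (Theorem~\ref{three}). For a fixed number $k\ge4$ of
paid places we locate it only to within $O(k^{-2})$. Finally, a change of
model will not remove the exceptions. With four players and three equal
prizes, they occur in every model that is risk averse for two-player bets
(Theorem~\ref{models}).

\section{Modeling Multiway Bets}

The closest earlier work is Gilbert's. Besides two-player bets, he proved
that bystanders benefit in two multiway cases: when only two places are
paid, and when one player takes a whole pot with probability proportional
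to his or her contribution. His counterexample pays three places, and its
bystander's chance of cashing falls from $0.9536$ to $0.9455$. Later
papers compare the ICM with the gambler's ruin \cite{de}, test it against
data \cite{kim}, and compute it for large fields \cite{ina}. We know of
no published extension of Gilbert's theorems to arbitrary fair bets.

In statistics the ICM is the Plackett--Luce model. Khetan and Oh
\cite{ko} note that the probability that one fixed set of players
finishes ahead of another is log-concave in the logarithms of the stacks.
For the related coupon collector's problem, Anceaume, Busnel,
Schulte-Geers and Sericola \cite{abss} prove inequalities by averaging
two weights at a time. A fair bet, however, averages the stacks
themselves, in any direction.

Our proof has two parts. The first represents the model by a convex cone.
For this we apply Okounkov's method of leading monomials \cite{ok} to the
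central spaces of zonotopal algebra \cite{dr,hr}. The dimension count in
Lemma~\ref{monomials} is a special case of the known one for those
spaces, and we include a proof. The second part is an inequality of
Pr\'ekopa--Leindler type. We prove it by monotone transport, as in Barthe
\cite{bar}, using an elementary analogue of Caffarelli's contraction
theorem \cite{caf}. Convexity of entropy along a transport has been used
for dimensional Brunn--Minkowski inequalities by Aishwarya and Rotem
\cite{ar}.

\section{The Independent Chip Model (ICM)}

Under the ICM, places are filled from first to last, each going to one of
the unplaced players with probability proportional to his or her stack.
Equivalently, each player has an independent exponential clock with rate
equal to the stack, and players are ranked in the order their clocks ring
(see \cite{ina}). Stacks are nonnegative real numbers, and players without
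chips finish behind those with chips.

Fix a player $A$ with $u>0$ chips, whose opponents hold
$x=(x_1,\ldots,x_n)$. For $1\le k\le n$, let $L_k(u,x)$ be the
probability that $A$ finishes outside the top $k$. Let $G(z)$ be the
probability that at least $k$ of $n$ independent events occur, when the
$i$th has probability $1-e^{-z_i}$. The time $T$ at which the $k$th
opposing clock rings has distribution function $G(tx)$, so
\begin{equation}\label{laplace}
L_k(u,x)=E[e^{-uT}]=\int_0^\infty ue^{-ut}G(tx)\,dt.
\end{equation}
Thus $L_k$ is continuous, is nondecreasing in each $x_i$, and equals
$L_k(1,x/u)$.

A tournament {\it pays $k$ places} if its prizes are
$m_1\ge\cdots\ge m_k\ge m_{k+1}=\cdots=0$. As in \cite{gil}, we write
$A$'s expected prize money as
\begin{equation}\label{layers}
\sum_{j=1}^k(m_j-m_{j+1})\bigl(1-L_j(u,x)\bigr).
\end{equation}
The {\it chance of cashing} is $1-L_k(u,x)$.

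A {\it fair bet} replaces $(u,x)$ by a random vector of stacks $(U,X)$
that takes finitely many values, has the same total, and has mean
$(u,x)$. We call $A$ a {\it bystander} if $U=u$ always. We write
$$L=L_k(u,x),\qquad V=U/u,\qquad \Lambda=L_k(U,X).$$
The variable $\Lambda$ is recorded only when $V>0$, and a product
$Vf(\Lambda)$ is taken to be $0$ when $V=0$.

\section{Concavity Under the ICM}

For $r\ge0$ and $0\le L<1$, define two pairs of inverse functions,
$$\psi_k(r)=\Bigl(\frac r{1+r}\Bigr)^k,\quad
f_k(L)=\frac{L^{1/k}}{1-L^{1/k}},\qquad
\psi_\infty(r)=e^{-1/r},\quad f_\infty(L)=\frac1{\log(1/L)},$$
all vanishing at $0$. Note that $f_k/k\to f_\infty$. If $n$ opponents
share $d$ chips equally, then
\begin{equation}\label{equal}
L_k\bigl(u,(d/n,\ldots,d/n)\bigr)
=\prod_{j=0}^{k-1}\frac{(1-j/n)d}{u+(1-j/n)d},
\end{equation}
which increases to $\psi_k(d/u)$ as $n\to\infty$. We may therefore think
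of $uf_k(L)$ as $A$'s {\it effective opposition}: the number of chips
that would give the same chance of cashing if spread over a very large
field.

Three lemmas will show that it is concave. Inequalities between vectors
are coordinatewise, $|a|$ is the sum of the coordinates of $a$, and
$\mathbb N$ includes $0$.

\begin{lem}\label{monomials}
There are finite sets $\Gamma(a)\subset\mathbb N^k$, for
$a\in\mathbb N^n$, such that:
\begin{enumerate}
\item[(i)] if $\alpha\in\Gamma(a)$, $0\le\alpha'\le\alpha$ and $a'\ge a$,
then $\alpha'\in\Gamma(a')$;
\item[(ii)] $\Gamma(a)+\Gamma(a')\subset\Gamma(a+a')$;
\item[(iii)] $(1-q)^k\sum_{\alpha\in\Gamma(a)}q^{|\alpha|}=G(a\log(1/q))$
for $0<q<1$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma]
Choose linear forms $\ell_1,\ldots,\ell_n$ on $\mathbb R^k$, any $k$ of
which are independent. Call $b\in\mathbb N^n$ {\it admissible} if
$b\le a$ and $b_i<a_i$ for at least $k$ indices. Let $P(a)$ be the span
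of the products $\ell^b=\prod\ell_i^{b_i}$ with $b$ admissible. Let
$\Gamma(a)$ consist of the exponents of the lexicographically leading
monomials of the nonzero members of $P(a)$.

The space $P(a)$ grows with $a$ and is closed under differentiation. If
$\alpha$ is the leading exponent of a polynomial and $\alpha_j>0$, the
leading exponent of its $j$th partial derivative is $\alpha$ with
$\alpha_j$ lowered by one. This gives (i). The inclusion
$P(a)P(a')\subset P(a+a')$ gives (ii).

For admissible $b$, let $i_1<\cdots<i_k$ be the first $k$ indices with
$b_i<a_i$. Call $b$ {\it reduced} if $b_i=0$ for all $i>i_k$. We claim
that the reduced products are a basis of $P(a)$. If $b_i>0$ for some
$i>i_k$, expand one factor $\ell_i$ in terms of
$\ell_{i_1},\ldots,\ell_{i_k}$. The resulting exponents are admissible
and have smaller $\sum_j jb_j$. Hence the reduced products span.

We prove independence for all $k$ at once, by induction on $n+|a|$. It is
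trivial if $n<k$, and also if $k=0$, where only $b=0$ counts as reduced.
If $a_1=0$, discard the first index. Otherwise, restrict a linear
relation to the hyperplane $\ell_1=0$, on which any $k-1$ of the other
forms are independent. The terms with $b_1>0$ vanish. Those with $b_1=0$
become the reduced products for $(a_2,\ldots,a_n)$ and $k-1$, so their
coefficients are zero. Dividing what remains of the original relation by
$\ell_1$ gives a relation among the reduced products for
$(a_1-1,a_2,\ldots,a_n)$. Its coefficients are zero as well, proving the
claim.

Since $P(a)$ is graded, the number of $\alpha\in\Gamma(a)$ with
$|\alpha|=d$ is the dimension of its part of degree $d$. By the claim,
this is the number of reduced $b$ with $|b|=d$. Now form piles of
$a_1,\ldots,a_n$ chips and mark each chip independently with probability
$1-q$. Inspect the piles in order, one chip at a time, leaving a pile at
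its first marked chip or when it runs out. Stop at the $k$th marked chip
found. If we do stop in this way, the numbers of unmarked chips seen in
the piles form a reduced vector $b$, and each such $b$ has probability
$(1-q)^kq^{|b|}$. We stop in this way exactly when at least $k$ piles
contain a marked chip, which gives (iii).
\end{proof}

\begin{lem}\label{gauge}
There is a function
$\tau:(0,\infty)^k\times(0,\infty)^n\to[0,\infty)$ such that:
\begin{enumerate}
\item[(i)] $\tau(sy,tx)=(s/t)\tau(y,x)$ for $s,t>0$, and the set
$\{\tau<1\}$ is convex;
\item[(ii)] $\tau(y,x)$ is convex and nondecreasing in $y$;
\item[(iii)] if $Y$ has independent standard exponential coordinates,
then $\tau(Y,x)$ has distribution function $G(tx)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma]
Let $C$ be the set of positive $(y,z)$ such that $y<\alpha/M$ and $z>a/M$
for some integer $M\ge1$, some $a$, and some $\alpha\in\Gamma(a)$. This
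set is open and nonempty. By Lemma~\ref{monomials}(ii), it is closed
under addition and positive rational scaling, so it is a convex cone. A
point stays in $C$ when $y$ decreases, remaining positive, or $z$
increases. Put
$$\tau(y,x)=\inf\{t>0:(y,tx)\in C\}.$$
Then $\tau$ is finite and $\{\tau<1\}=C$. This gives (i) and
monotonicity. As a function of $y$, $\tau$ is the gauge of a convex set
and hence is convex.

Fix $z>0$, and let $B_N$ be the event
$\lfloor NY\rfloor\in\Gamma(\lfloor Nz\rfloor)$.
Lemma~\ref{monomials}(iii), with $q=e^{-1/N}$, shows that
$\Pr(B_N)=G(\lfloor Nz\rfloor/N)\to G(z)$.

Suppose $(Y,z)\in C$, with $M,a,\alpha$ as above, and set
$j=\lceil N/M\rceil$. Then $j\alpha\in\Gamma(ja)$ and $j\alpha\ge NY$,
while $ja\le\lfloor Nz\rfloor$ for large $N$. By
Lemma~\ref{monomials}(i), $B_N$ occurs for all large $N$. Conversely, if
$B_N$ occurs infinitely often, then
$((1-\varepsilon)Y,(1+\varepsilon)z)\in C$ for every
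$0<\varepsilon<1$, so $\tau(Y,z)\le1$. Fatou's lemma, with $z=tx$, yields
$$\Pr(\tau(Y,x)<t)\le G(tx)\le\Pr(\tau(Y,x)\le t).$$
Since $G$ is continuous, (iii) follows.
\end{proof}

For the last lemma, fix $r_0,r_1>0$ and $\lambda_0,\lambda_1>0$ with
$\lambda_0+\lambda_1=1$. Sums over $j$ will run over $j=0,1$. Put
$$r=\sum\lambda_jr_j,\qquad \kappa=\frac r{1+r},\qquad
\kappa_j=\frac{r_j}{1+r_j},\qquad
\beta_j=\lambda_j\frac{r_j(1+r_j)}{r(1+r)},$$
$$y_0\oplus y_1=\Bigl(\sum\sqrt{\lambda_j\beta_jy_j}\Bigr)^2,\qquad
\delta=\sum\beta_j\log\kappa_j-\log\kappa.$$
Write $I(\phi)=-\log\int_0^\infty e^{-\phi(y)-y}\,dy$.

\begin{lem}\label{transport}
Let $\phi,\phi_0,\phi_1$ be finite, nonnegative, nondecreasing convex
functions on $(0,\infty)$, and let $c$ be a constant. If
$\phi(y_0\oplus y_1)\le\sum\beta_j\phi_j(y_j)+c$ for all $y_0,y_1>0$,
then $I(\phi)\le\sum\beta_jI(\phi_j)+c+\delta$.
\end{lem}

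\begin{proof}[Proof of Lemma]
Define increasing $C^1$ bijections $S_j$ of $(0,\infty)$ by
$$\int_{S_j(t)}^\infty e^{I(\phi_j)-\phi_j(y)-y}\,dy=e^{-t}.$$
Differentiating gives
\begin{equation}\label{deriv}
S_j'=e^{\phi_j(S_j)+S_j-t-I(\phi_j)}
=\int_0^\infty e^{\phi_j(S_j)-\phi_j(S_j+s)-s}\,ds.
\end{equation}
Since $\phi_j$ is nondecreasing and convex, the last integral is at most
$1$ and is nonincreasing in $t$. Hence $0<S_j'\le S_j/t\le1$.

Let $S=S_0\oplus S_1$, which is also an increasing bijection. Regard $t$
as a standard exponential variable, and put $K(S)=E[S-t-\log S']$. By
(\ref{deriv}),
$$I(\phi_j)=E[\phi_j(S_j)]+K(S_j).$$
The substitution $y=S(t)$ and Jensen's inequality give
$I(\phi)\le E[\phi(S)]+K(S)$. It is therefore enough to prove
\begin{equation}\label{entropy}
K(S)+\log\kappa\le\sum\beta_j\bigl(K(S_j)+\log\kappa_j\bigr).
\end{equation}

Define positive functions $b,b^*$ by $S=\kappa tb^2$ and
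$S'=\kappa bb^*$. Define $b_j,b_j^*$ in the same way from $S_j$ and
$\kappa_j$. With $\nu_j=\lambda_jr_j/r$, we have $\sum\nu_j=1$ and
$$b=\sum\nu_jb_j,\qquad b^*=\sum\nu_jb_j^*,\qquad
b_j^*\le b_j\le\kappa_j^{-1/2}\le1/\kappa_j.$$
In particular $b$ and $b^*$ are at most $\sum\nu_j/\kappa_j=1/\kappa$.
All the expectations we use are finite. Indeed, $\phi_je^{-\phi_j}$ is
bounded, so $\phi_j(S_j)$ is integrable, and by (\ref{deriv}) so is
$\log S_j'$. The upper bounds then make $\log b_j$ and $\log b_j^*$
integrable, and with them $\log b$ and $\log b^*$.

Since $(tb)'=(b+b^*)/2$, integration by parts gives $E[b+b^*]=2E[tb]$.
Writing $g(b)=b-1-\log b\ge0$, we obtain
$$K(S)+\log\kappa=
E\Bigl[\kappa t(b-1)^2-(1-\kappa)\bigl(1+2t(b-1)\bigr)+g(b)+g(b^*)\Bigr],$$
and likewise for each $S_j$. We compare the two sides of (\ref{entropy})
term by term, for each $t$. The first terms are in the right order by the
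Cauchy--Schwarz inequality, because
$\beta_j\kappa_j=\kappa\nu_j^2/\lambda_j$. The second terms agree,
because $\beta_j(1-\kappa_j)=(1-\kappa)\nu_j$.

For the third terms, put $\sigma=(1+r)(1-1/b)$. The bound $b\le1/\kappa$
says that $\sigma\le1$. For $s>0$ let
$$H(s)=s(1+s)\log\Bigl(1-\frac\sigma{1+s}\Bigr)
=\int_0^\sigma\Bigl(\frac{\rho(1-\rho)}{1+s-\rho}-s-\rho\Bigr)d\rho.$$
Then $H''(s)=\int_0^\sigma2\rho(1-\rho)(1+s-\rho)^{-3}d\rho$ is
nonnegative, both for $0\le\sigma\le1$ and for $\sigma<0$. For any
$\theta>0$, the inequality $g(\theta b_j)\ge0$ reads
$g(b_j)\ge(1-\theta)b_j+\log\theta$. Taking $\theta=1-\sigma/(1+r_j)$ and
using the convexity of $H$,
$$\sum\beta_jg(b_j)\ge\frac{\sigma b}{1+r}+\frac{\sum\lambda_jH(r_j)}{r(1+r)}
\ge\frac{\sigma b}{1+r}+\frac{H(r)}{r(1+r)}=g(b).$$
The same argument applies to $b^*$, proving (\ref{entropy}).
\end{proof}

We can now prove the main result.

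\begin{thm}\label{main}
Under the ICM, for all $1\le k\le n$, the function $uf_k(L_k(u,x))$ is
concave on $u>0$, $x\ge0$. For every player and every fair bet,
$$E[Vf_k(\Lambda)]\le f_k(L)\qquad\text{and}\qquad
E[Vf_\infty(\Lambda)]\le f_\infty(L).$$
\end{thm}

\begin{proof}
We show first that $F(x)=f_k(L_k(1,x))$ is concave. By continuity it is
enough to consider positive vectors $x^0,x^1$ and $x=\sum\lambda_jx^j$.
Take $r_j=F(x^j)$ in the notation of Lemma~\ref{transport}, and apply
$\oplus$ to vectors coordinatewise.

Let $y^0,y^1\in(0,\infty)^k$ and $t_j>\tau(y^j,x^j)$. By
Lemma~\ref{gauge}(i), $\tau(\sum\lambda_jy^j/t_j,x)<1$. By
Cauchy--Schwarz,
$$y^0\oplus y^1\le\Bigl(\sum\beta_jt_j\Bigr)\sum\lambda_jy^j/t_j.$$
Monotonicity and homogeneity now give
\begin{equation}\label{start}
\tau(y^0\oplus y^1,x)\le\sum\beta_j\tau(y^j,x^j).
\end{equation}

Apply the operation $I$ to the last coordinate of $y$ in each of the
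three functions in (\ref{start}), then to the preceding coordinate, and
so on. At each stage the functions remain finite, nonnegative and
nondecreasing. They remain convex by Pr\'ekopa's theorem \cite{pre} that
marginals of log-concave functions are log-concave. By
Lemma~\ref{transport}, each stage preserves (\ref{start}) at the cost of
adding $\delta$ to the right side. After $k$ stages,
Lemma~\ref{gauge}(iii) and (\ref{laplace}) give
$$-\log L_k(1,x)\le-\sum\beta_j\log L_k(1,x^j)+k\delta=-k\log\kappa,$$
since $L_k(1,x^j)=\kappa_j^k$. Thus $F(x)\ge r=\sum\lambda_jF(x^j)$.

The function $uF(x/u)$ is the perspective of $F$, so it is concave too.
As $E[V]=1$, we may use $V$ as a probability density in Jensen's
inequality. Since $F$ is nondecreasing,
$$E[VF(X/U)]\le F\bigl(E[X1_{U>0}]/u\bigr)\le F(x/u).$$
This is the first inequality. For the second, observe that
$$f_\infty(\psi_k(r))=\frac1{k\log(1+1/r)}
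=\frac1k\int_0^1r^s(1+r)^{1-s}\,ds$$
is concave and increasing in $r$. Hence $f_\infty(L_k(1,x))$ is also
concave and nondecreasing, and the same argument applies.
\end{proof}

The exponent is best possible for every $k$. If the concavity held for
all $n$ with $f_p$ in place of $f_k$, for a real $0<p<k$, then
$f_p(\psi_k(r))$ would be concave by (\ref{equal}). But this function is
asymptotic to $r^{k/p}$ at $0$. The next theorem shows much more.

\begin{thm}\label{converse}
Let $0<L<1$. Prescribe a distribution with finitely many values for a
variable $V\ge0$ with $E[V]=1$ and, when $V>0$, a variable
$0\le\Lambda<1$. If $k\ge2$ and
$$E[Vf_k(\Lambda)]<f_k(L),$$
then there are a number $n$, real stacks with $L_{k+1}(u,x)=L$, and a
fair bet for which $(U/u,L_{k+1}(U,X))$ has exactly the prescribed
distribution. In particular, this holds for all large $k$ if
$E[Vf_\infty(\Lambda)]<f_\infty(L)$.
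\end{thm}

\begin{proof}
List the outcomes with $V>0$ as $(V_\omega,\Lambda_\omega)$, with
probabilities $p_\omega$. Choose numbers
$\bar d_\omega>V_\omega f_k(\Lambda_\omega)$ with
$\sum p_\omega\bar d_\omega<f_k(L)$, and put $\bar w=f_k(L)+1$. We build a
bet from parameters $d_\omega\in[0,\bar d_\omega]$ and $w\in[0,\bar w]$.

There are $M$ chips in all, and $A$ faces $N$ small opponents and one
chip leader. Let $d=d_\omega$ in outcome $\omega$, and $d=0$ when $V=0$.
After the bet, $A$ has $V$ chips and each small opponent has $d/N$. One
small opponent, chosen uniformly and independently, receives $w$ more.
The leader has the rest. Take the initial stacks to be the means, so that
the bet is fair. Then $A$ starts with $1$ chip and each small opponent
with $(E[d]+w)/N$.

If $A$ has $v>0$ chips, the small opponents have $y$, and the leader has
$b$, the clocks show that
\begin{equation}\label{leader}
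L_k(v,y)-\frac v{v+b}\le L_{k+1}(v,(y,b))\le L_k(v,y).
\end{equation}
Let $P_\omega$ be the value of $L_{k+1}$ in outcome $\omega$, and let $P$
be its initial value. These are continuous in the parameters. Take $N$
and $M$ large. By (\ref{equal}), (\ref{leader}) and monotonicity, whatever
the other parameters,
$$P_\omega>\Lambda_\omega\ \text{ if }d_\omega=\bar d_\omega,\qquad
P<L\ \text{ if }w=0,\qquad P>L\ \text{ if }w=\bar w.$$
If $d_\omega=0$, at most two opponents have chips in outcome $\omega$, so
$P_\omega=0\le\Lambda_\omega$.

The Poincar\'e--Miranda theorem \cite{kul} says that a continuous map
from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if each component
is nonpositive on the corresponding lower face and nonnegative on the
upper one. It provides parameters with $P=L$ and
$P_\omega=\Lambda_\omega$ for every $\omega$. The last assertion follows
from $f_k/k\to f_\infty$.
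\end{proof}

For example, suppose a fair all-in either eliminates $A$ or multiplies
$A$'s stack by $100$, with a single winning outcome. By
Theorem~\ref{main}, winning cannot lower $A$'s chance of cashing. By
Theorem~\ref{converse}, it may raise that chance by as little as we like.

\section{Bystanders Under the ICM}

We turn to the case $V=1$. For $k\ge2$ put $\theta_k=(1-1/k)^k$, which
increases to $\theta_\infty=1/e$. For $2\le k\le\infty$, define
$$\Phi_k(L)=\begin{cases}
\theta_kf_k(L)/f_k(\theta_k)&\text{if }L<\theta_k,\\
L&\text{if }L\ge\theta_k.\end{cases}$$
Here $f_k(\theta_k)=k-1$ for finite $k$, and $f_\infty(\theta_\infty)=1$.

\begin{cor}\label{bystander}
Under the ICM, consider a bystander who misses the money with probability
$L$, where $0<L<1$, and let $k\ge2$.
\begin{enumerate}
\item[(a)] With $k$ paid places, every fair bet has
$E[\Lambda]\le\Phi_k(L)$. Over all tournaments and fair bets with $k+1$
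paid places, the supremum of $E[\Lambda]$ is at least $\Phi_k(L)$.
\item[(b)] Over all tournaments and fair bets, the supremum of
$E[\Lambda]$ is exactly $\Phi_\infty(L)$.
\item[(c)] With $k$ paid places and any nonincreasing prizes, no fair bet
lowers the bystander's expected prize money if the chance of cashing is
at most $1-\theta_k$. A chance of at most $1-1/e$ therefore suffices for
every $k$, and no larger constant does.
\end{enumerate}
\end{cor}

\begin{proof}
For $2\le k\le\infty$, the ratio $\psi_k(r)/r$ has its unique maximum at
$r^*=f_k(\theta_k)$, and $\psi_k$ is concave for $r\ge r^*/2$. Let
$\widehat\psi_k(r)$ equal $\theta_kr/r^*$ for $r\le r^*$ and $\psi_k(r)$
for $r\ge r^*$. The two pieces are tangent, so $\widehat\psi_k$ is
concave, increasing, and at least $\psi_k$. By Theorem~\ref{main},
$$E[\Lambda]\le\widehat\psi_k\bigl(E[f_k(\Lambda)]\bigr)
\le\widehat\psi_k(f_k(L))=\Phi_k(L).$$
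This gives both upper bounds. If $L\ge\theta_k$, the bet that moves no
chips gives the lower bounds. Otherwise apply Theorem~\ref{converse} with
$V=1$, letting $\Lambda=\theta_k$ with probability $p<f_k(L)/r^*$ and
$\Lambda=0$ with probability $1-p$. This proves (a) and (b).

In (c), we have $L_j(u,x)\ge L_k(u,x)\ge\theta_k\ge\theta_j$ for
$2\le j\le k$. By (a), none of these terms of (\ref{layers}) decreases in
expectation. The term $j=1$ does not change. Finally,
$\Phi_\infty(L)>L$ for $0<L<1/e$, so (b), with equal prizes, shows that
the constant is best possible.
\end{proof}

With three paid places, the setting of Gilbert's counterexample,
Corollary~\ref{bystander} puts the threshold between $19/27$ and $3/4$.
We close this gap by making fuller use of the fact that a bet conserves
chips.

\begin{thm}\label{three}
Suppose a tournament with any number of players pays three places, with
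nonincreasing prizes. Under the ICM, no fair bet lowers the expected
prize money of a bystander whose chance of cashing is at most $3/4$. For
every chance strictly between $3/4$ and $1$, some fair bet in some such
tournament does lower it.
\end{thm}

\begin{proof}
The second assertion follows from Corollary~\ref{bystander}(a) with
$k=2$. For the first, that corollary and its proof handle the terms
$j=1,2$ of (\ref{layers}). We must show that $E[L_3(u,X)]\le L_3(u,x)$
when $L_3(u,x)\ge1/4$. We may assume that all stacks are positive and
that their total is $1$. Let $x^{(i)}$ be $x$ with its $i$th coordinate
deleted. The clocks show that $L_2(u,x^{(i)})\ge L_3(u,x)\ge1/4$.

The concave function $\widehat\psi_2(f_2(L_2(u,\cdot)))$ is at least
$L_2(u,\cdot)$ and equals it at $x^{(i)}$. Hence $L_2(u,\cdot)$ lies
below its tangent plane at $x^{(i)}$. Let $B_{il}$ be the partial
derivative there with respect to $x_l$, and put $W=X-x$. Conditioning on
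the winner gives $L_3(u,X)=\sum_iX_iL_2(u,X^{(i)})$, and so
$$E[L_3(u,X)]\le L_3(u,x)+E\Bigl[\sum_{i\ne l}B_{il}W_iW_l\Bigr].$$
It is enough to show that $Q=-u^{-1}\sum_{i\ne l}B_{il}v_iv_l$ is
nonnegative whenever $\sum v_i=0$.

Put $h_i=(1-x_i)^2$ and $h_{il}=(1-x_i-x_l)^2$. Against $n-1$ opponents
with stacks $y$,
$$1-L_2(u,y)=\sum_m\frac u{u+|y|-y_m}-\frac{(n-2)u}{u+|y|}.$$
Thus $B_{il}/u=\sum_{m\ne i,l}1/h_{im}-(n-2)/h_i$, and $\sum v_i=0$ gives
$$Q=\sum_{i<l}\frac{(v_i+v_l)^2}{h_{il}}-(n-2)\sum_i\frac{v_i^2}{h_i}.$$
Set $s_i=v_i/h_i$ and use
$$\frac{(v_i+v_l)^2}{h_{il}}\ge2(v_i+v_l)(s_i+s_l)-h_{il}(s_i+s_l)^2.$$
We have $\sum_{i<l}(v_i+v_l)(s_i+s_l)=(n-2)\sum v_is_i$. After adding
$(\sum v_i)^2=0$, we find
\begin{equation}\label{dominant}
Q\ge\sum_i\Bigl(1+\frac{K_i}{h_i}\Bigr)v_i^2+\sum_{i\ne l}c_{il}v_iv_l,
\end{equation}
where
$$c_{il}=1-\frac{h_{il}}{h_ih_l},\qquad
K_i=n-2-\sum_{l\ne i}\frac{h_{il}}{h_i}=\frac{2e_2(x^{(i)})-u^2}{h_i}$$
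and $e_2$ is the second elementary symmetric polynomial.

By Theorem~\ref{main}, $f_2(L_2(u,tx^{(i)}))\ge tf_2(1/4)=t$ for
$0<t\le1$. As $t\to0$, we have
$L_2(u,tx^{(i)})\sim2e_2(x^{(i)})t^2/u^2$. Hence $K_i\ge0$. Also
$0\le c_{il}\le1-h_{il}/h_i$, so
$$\sum_{l\ne i}c_{il}\le1+K_i\le1+K_i/h_i.$$
The symmetric matrix of the form in (\ref{dominant}) is therefore
diagonally dominant, and $Q\ge0$.
\end{proof}

The table shows the chances of cashing for which a bystander is safe from
every fair bet, with entries rounded outward. For $k\ge4$ the threshold
lies between $1-\theta_k$ and $1-\theta_{k-1}$. We expect the latter to be
correct, but have not proved it.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Places Paid & Always Safe Up To & Can Be Hurt Above\\
\hline
3 & 0.7500 & 0.7500\\
\hline
4 & 0.6835 & 0.7038\\
\hline
10 & 0.6513 & 0.6536\\
\hline
100 & 0.6339 & 0.6340\\
\hline
\end{tabular}
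\end{center}

One might hope that another model would keep Gilbert's risk aversion and
protect all bystanders. Consider four players and three prizes of $1$. By
a {\it model} we mean any assignment, to each vector of stacks, of the
four players' probabilities $\rho_i$ of finishing last. We require only
that they sum to $1$, and that $\rho_i=0$ if player $i$ has chips and
some other player has none.

\begin{thm}\label{models}
Suppose that, in such a model, no fair bet between two players raises the
expected prize money of either participant. Then some fair bet among
three players lowers the expected prize money of the fourth by more than
$0.0084$.
\end{thm}

\begin{proof}
Choose units so that there are $M+48$ chips, and consider the stacks
$(16,16,16,M)$. A fair bet of player 4's whole stack against player 1's
eliminates one of them. This shows that $\rho_4\le16/(M+16)$. Hence one of
the others, say player 1, has $\rho_1\ge M/(3(M+16))$.

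Now consider $(16,1,1,M+30)$. Player 1 can stake $8$ chips fairly against
player 2's chip and, on losing, stake the other $8$ against player 3's.
Player 1 finishes last only by losing twice, so here $\rho_1\le1/81$.

From this position, let players 2, 3 and 4 make the fair bet that leads
to $(16,16,16,M)$ with probability $1/16$ and to $(16,0,0,M+32)$
otherwise. It costs player 1 at least $M/(48(M+16))-1/81$. As $M$ grows,
this tends to $11/1296>0.0084$.
\end{proof}

\end{document}
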